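\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lu}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\Hy}[1]{\mathbf{H}_{#1}}

\title{Stochastic Optimal Control with Controlled Noise Intensity and Weak Inward Drift: A Threshold in the Boundary Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

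\begin{abstract}
We ask whether an optimal control exists, among the controls adapted to the driving Brownian motion, when a diffusion is reflected in a smooth compact domain and the reflection is charged at a rate proportional to $\theta>0$. A scalar control multiplies a uniformly elliptic generator and may switch it off, leaving a sufficiently weak drift that points along the inward normal on the boundary. The data are smooth, and the discounted running cost is strongly convex in the control and satisfies a sign condition that makes some noise desirable. In every dimension there is a finite threshold $\theta_1$, which is positive if the running cost does not depend on the state. Below it, a Lipschitz feedback gives the unique optimal control. Above it, the value function is $C^1$ but violates the Neumann condition, and no optimal control exists from any initial state. From a second finite threshold onward, the boundary cost is an exact penalty for the state constraint. Existence at $\theta=\theta_1$ is proved only for scalar state and noise. An example shows that the restriction to weak drift cannot simply be dropped.
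\end{abstract}

\vspace{1em}
\noindent\textbf{Keywords:} Reflected Diffusions, Existence of Optimal Controls, Loss of Boundary Conditions, Exact Penalization, Sticky Boundary, Brownian Filtration.

\section{Introduction}

A controlled diffusion can be kept in a domain in two ways. It can be pushed back at the boundary, at a price, or it can be steered so that no push is needed. The first way leads to a Hamilton--Jacobi--Bellman (HJB) equation with a Neumann condition. The second leads to the state constraint problem, studied in \cite{CDL} for first order equations and in \cite{Kat,IL} for diffusions. When the equation is degenerate, the Neumann condition is understood in the viscosity sense and may fail pointwise \cite[Section 7]{CIL}.

Calixto, da Costa and Valle \cite{CCV} study the first model with a degenerate, control-dependent dispersion. Their controls are adapted to the driving Brownian motion, and they call the price of reflection the \emph{preventive cost}. They characterize the value function as the unique viscosity solution of the Neumann problem. Their model case has a drift and a covariance that are affine in the control and a strongly convex running cost. In their examples they compute candidate feedbacks, and they note that the value function is not known to be regular enough to verify optimality.

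Such convexity is the usual condition for existence in the weak formulation, where the stochastic basis is part of the control \cite{EKNJ,KD}. Optimal controls adapted to the noise are classical when the dispersion is nondegenerate and uncontrolled \cite{ABG}. They can fail to exist under partial observation \cite{BKR}. Under full observation, Cox and Robinson \cite{CR} found a planar problem whose optimal feedback equation has no strong solution from the origin, although the value there is still attained by a strong control.

Another obstruction to strong solvability is stickiness. The equation of sticky Brownian motion has no strong solution \cite{Chi,EP,Bass}. Warren \cite{War}, using the method of Tsirelson \cite{Tsi}, showed that the associated filtration is not Brownian. Burdzy, Mueller and Perkins \cite{BMP} treated the nonnegative solutions of $dZ=c\,dt+Z^p\,dW$, with $c>0$ and $0<p<1/2$, which are sticky and not pathwise unique. Sticky optimal dynamics also occur in contract theory, when an agent switches between working and shirking \cite{Zhu}.

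These works leave two questions about the model of \cite{CCV}. Does a finite preventive cost actually prevent reflection? And how does this cost affect the existence of an optimal control? We answer both for controlled generators of the form
\[
-\varepsilon\langle b,D\rangle+u\A,\qquad u\in[0,\bar u],
\]
where $\A$ is uniformly elliptic, $b$ equals the outward normal on the boundary, and $\varepsilon>0$ is small. The data are smooth, and the running cost is strongly convex in $u$ and satisfies the sign condition $\Hy4$ below. As the preventive cost grows, optimal controls cease to exist, from all initial states at once, at the price where the Neumann condition is lost. At a finite price the value becomes that of the state constraint problem, whose infimum is not attained either. Existence at the critical price itself is left open unless the state and the noise are scalar.

The reason is that, where reflection is too expensive, the optimal variance vanishes on the boundary but is at least of order $\sqrt{\operatorname{dist}}$ nearby. This decay is too slow to keep the state away, and so the state must stick. Thus smooth data, strong convexity, a $C^1$ value function and a unique continuous minimizing feedback do not yield an optimal control from even one initial state. We have not found such a threshold in the literature. The main work is the lower bound on the optimal variance, for a range of $\varepsilon$ that does not depend on the price. The step that excludes sticking in a Brownian filtration is an adaptation of \cite{Tsi,BEKSY,War}, for which we claim no novelty.

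The text is arranged as follows. Section~\S\ref{sec:model} sets up the problem. In Subsection~\S\ref{sub:reg} we solve the HJB equation and identify the solution with the value function. Subsection~\S\ref{sub:time} studies the time spent on the boundary, and Subsection~\S\ref{sub:main} proves the main result, Theorem~\ref{tm:main}.

Two examples are given in Subsection~\S\ref{sub:ex}. The first is the fully nonlinear example of \cite{CCV}, with an uncontrolled inward drift of any size and a noise that can be switched off. For it we determine exactly when an optimal control exists. The second shows that the main theorem can fail without the smallness of $\varepsilon$.

\section{Stochastic Optimal Control with a Preventive Boundary Cost}
\label{sec:model}

Let $W$ be a $d_W$-dimensional Brownian motion and $(\mathcal F_t)_{t\ge0}$ its augmented filtration. Let $\phi\in C_b^\infty(\R^d)$ be such that:
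\begin{itemize}
\item $\X=\{\phi\le0\}$ is compact, and its interior $\Int\X=\{\phi<0\}$ is nonempty and connected;
\item $\|D\phi\|=1$ on $\partial\X=\{\phi=0\}$.
\end{itemize}
We write $\partial_n=\langle D\phi,D\rangle$ for the outward normal derivative. Note that $|\phi|$ is comparable on $\X$ to the distance to $\partial\X$.

The control set is $\U=[0,\bar u]$, with $\bar u>0$. An \emph{admissible control} is an $(\mathcal F_t)$-progressively measurable process with values in $\U$, and $\mathcal U$ denotes the set of these controls. For $\varepsilon\in(0,1]$ and $x\in\X$, the state solves
\begin{equation}\label{eq:sde}
dX_t=\big[-\varepsilon b(X_t)+u_t\,m(X_t)\big]dt+\sqrt{u_t}\,s(X_t)\,dW_t-D\phi(X_t)\,dl_t,\qquad X_0=x.
\end{equation}
Here $X$ stays in $\X$, while $l$ is continuous and nondecreasing, starts at $0$, and increases only when $X\in\partial\X$.

\begin{itemize}
\item[$\Hy1$] The fields $b,m:\R^d\to\R^d$ and $s:\R^d\to\R^{d\times d_W}$ are of class $C_b^\infty$. The matrix $a=ss^\top$ is positive definite on $\X$, and $b=D\phi$ on $\partial\X$.
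\end{itemize}

Equation \eqref{eq:sde} then has a unique strong solution \cite{LS,CCV}. Its generator is
\[
\Lu^u=-\varepsilon\langle b,D\rangle+u\A,\qquad \A:=\langle m,D\rangle+\tfrac12\operatorname{Tr}(aD^2).
\]
Given $\beta>0$, the cost functional and the optimal value function are
\[
J_x^\theta(u):=\E\int_0^\infty e^{-\beta t}\big[L(X_t,u_t)\,dt+h(X_t)\,dl_t\big],
\qquad v_\theta(x):=\inf_{u\in\mathcal U}J_x^\theta(u).
\]
We put $L_0:=L(\cdot,0)$ and make the following assumptions on the costs.

\begin{itemize}
\item[$\Hy2$] The operation cost $L$ belongs to $C^\infty(\X\times\U)$, and $\partial_u^2L>0$.
\item[$\Hy3$] The preventive cost is $h=\theta h_0$, where $\theta>0$ and $h_0\in C^\infty(\partial\X)$ is positive.
\item[$\Hy4$] $\A L_0+\beta\,\partial_uL(\cdot,0)<0$ on $\X$.
\end{itemize}

\begin{remark}
If $\varepsilon$ were $0$, the control $u\equiv0$ would freeze the state, at cost $L_0/\beta$. Hypothesis $\Hy4$ says that a small positive control improves on this to first order. It holds for the cost $L=(\theta_d-u)^2$, $\theta_d>0$, used in \cite{CCV}.
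\end{remark}

The value function of the state constraint problem is
\[
v_{\mathrm{sc}}(x):=\inf\big\{J_x^\theta(u):u\in\mathcal U,\ l\equiv0\ \text{a.s.}\big\},
\]
which does not depend on $\theta$. By a \emph{weak control} we mean a progressively measurable $\U$-valued process on any stochastic basis that satisfies the usual conditions and carries a Brownian motion $W$. Its state and cost are defined as above. Admissible controls are weak controls. A control of either kind is \emph{optimal} at $x$ if its cost equals $v_\theta(x)$.

\begin{lemma}\label{lm:dynkin}
The quantity $\E\int_0^\infty e^{-\beta t}dl_t$ is bounded uniformly over $x\in\X$ and all weak controls. For every $\zeta\in C^2(\X)$,
\begin{equation}\label{eq:dynkin}
\zeta(x)=\E\int_0^\infty e^{-\beta t}\big[(\beta\zeta-\Lu^{u_t}\zeta)(X_t)\,dt+\partial_n\zeta(X_t)\,dl_t\big].
\end{equation}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $e^{-\beta t}\zeta(X_t)$ on $[0,T]$ and take expectations. The choice $\zeta=\phi$, for which $\partial_n\zeta=1$, gives a bound independent of $T$. For general $\zeta$, let $T\to\infty$ and use dominated convergence.
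\end{proof}

\subsection{Regularity of the Optimal Value Function}
\label{sub:reg}

The HJB equation is $\min_{u\in\U}\{\Lu^uv+L(\cdot,u)-\beta v\}=0$. To solve it for $\A v$, define
\begin{equation}\label{eq:F}
F(x,g):=\inf_{0<u\le\bar u}\frac{g+L(x,u)-L_0(x)}{u},\qquad x\in\X,\ g\ge0.
\end{equation}
The quotient $(L(x,u)-L_0(x))/u$ extends smoothly to $u=0$ and increases with $u$. Hence $F$ is Lipschitz in $x$, uniformly in $g$. It is also concave and nondecreasing in $g$, and
\[
F(x,0)=\partial_uL(x,0),\qquad \frac g{\bar u}\le F(x,g)-F(x,0)\le\frac gu+Cu\quad(0<u\le\bar u).
\]
For $0<g\le G$, the choice $u=\bar u\sqrt{g/G}$ bounds the last expression by $C_G\sqrt g$. By concavity, $F$ is therefore $\frac12$-H\"older on $\X\times[0,G]$ and locally Lipschitz on $\X\times(0,\infty)$.

\begin{definition}[Regular Solutions]\label{df:reg}
Given $v\in C^1(\X)\cap C^2(\Int\X)$, put $g:=L_0-\beta v-\varepsilon\langle b,Dv\rangle$. We call $v$ a \emph{regular solution} if, for some $c>0$,
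\begin{subequations}
\begin{align}
g&\ge c|\phi| &&\text{on }\X,\label{eq:hopf}\\
-\A v&=F(x,g) &&\text{in }\Int\X,\label{eq:pde}\\
\partial_nv&=\min\Big\{h,\frac{L_0-\beta v}{\varepsilon}\Big\} &&\text{on }\partial\X.\label{eq:bc}
\end{align}
\end{subequations}
\end{definition}

Condition \eqref{eq:bc} compares two prices for a unit of inward displacement: that of reflecting, and that of waiting with the noise switched off. Since $b=D\phi$ on $\partial\X$, it gives
\begin{equation}\label{eq:compl}
g=(L_0-\beta v-\varepsilon h)^+,\qquad \varepsilon(h-\partial_nv)=(L_0-\beta v-\varepsilon h)^-\qquad\text{on }\partial\X.
\end{equation}

We use two facts from linear elliptic theory. Their constants depend only on $\A$ and $\X$.
\begin{itemize}
\item[(E1)] For $f\in C(\X)$ and $k\in C^{1/3}(\partial\X)$, the problem $\A y-y=f$, $\partial_ny=k$ has a unique solution in $C^1(\X)\cap W^{2,d}_{\mathrm{loc}}(\Int\X)$, and
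\[
\|y\|_{C^{1,1/3}}\le C\big(\|f\|_\infty+\|k\|_{C^{1/3}}\big).
\]
The case $k=0$ follows from the $W^{2,p}$ theory \cite[Chapter 2]{Gri}, and the case $f=0$ is in \cite{Lie}. If $f$ is H\"older, then $y\in C^2(\Int\X)$. If in addition $k$ is smooth, then $y\in C^2(\X)$ \cite[Section 6.7]{GT}.
\item[(E2)] For $f\in C^{1/6}(\X;\R^d)$ and bounded $f_0$, the problem $\A\xi=\operatorname{div}f+f_0$, $\xi|_{\partial\X}=0$ has a weak solution with $\|\xi\|_{C^1}\le C(\|f\|_{C^{1/6}}+\|f_0\|_\infty)$ \cite[Theorems 8.16, 8.33 and 8.34]{GT}.
\end{itemize}
We also fix the smooth solution of $\A\psi=-1$, $\psi|_{\partial\X}=0$. By Hopf's lemma, $\psi$ is comparable to $|\phi|$.

\begin{lemma}\label{lm:exist}
Assume $\Hy1$--$\Hy4$. There is $\varepsilon_0\in(0,1]$, independent of $\theta$, such that a regular solution exists for all $\varepsilon\in(0,\varepsilon_0]$ and $\theta>0$. It satisfies $|\partial_nv|\le M$, with $M$ independent of $\varepsilon$ and $\theta$.
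\end{lemma}

\begin{proof}
We take $y=L_0-\beta v$ as the unknown, so that
\[
g=g[y]:=y-\frac\varepsilon\beta\langle b,D(L_0-y)\rangle.
\]
Equation \eqref{eq:pde} becomes $\A y=S(x,g)$, where $S:=\A L_0+\beta F$. By $\Hy4$, $S(\cdot,0)<0$. Choose $G_0>0$ such that $F(\cdot,G_0)$ and $S(\cdot,G_0)$ are positive on $\X$, and set
\[
C_1:=\beta^{-1}\max_\X|\langle b,DL_0\rangle|,\qquad R:=G_0+\operatorname{osc}_\X L_0,\qquad G:=R+2.
\]
Let $\widehat S(x,g):=S(x,g^+\wedge G)$, and let $\pi$ be the projection of $\R$ onto $[-C_1-1,R]$. From Step 2 on, all constants are independent of $\varepsilon$ and $\theta$.

\medskip\noindent\textit{Step 1 (A truncated problem).}
For $\bar y\in C^1(\X)$, let $T\bar y$ be the solution $y$ of
\[
\A y-y=\widehat S(x,g[\bar y])-\pi(\bar y),\qquad \partial_ny=\partial_nL_0-\beta\min\{h,\pi(\bar y)/\varepsilon\}.
\]
Both right-hand sides are bounded independently of $\bar y$. A Lipschitz function $k$ satisfies
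\begin{equation}\label{eq:interp}
[k]_{C^{1/3}}\le(2\|k\|_\infty)^{2/3}\operatorname{Lip}(k)^{1/3}.
\end{equation}
Thus (E1) gives $\|T\bar y\|_{C^{1,1/3}}\le C_{\varepsilon,\theta}(1+\|\bar y\|_{C^1}^{1/3})$. Applied to differences, (E1) and \eqref{eq:interp} show that $T$ is continuous on $C^1(\X)$. So $T$ maps a large ball of $C^1(\X)$ continuously and compactly into itself, and it has a fixed point $y$ by Schauder's theorem. We have $y\in C^{1,1/3}(\X)\cap C^2(\Int\X)$ and
\[
\A y=\widehat S(x,g)+y-\pi(y),\qquad g=g[y].
\]

\medskip\noindent\textit{Step 2 (Bounds on $y$).}
Suppose that $y<-C_1\varepsilon$ at a minimum point of $y$. If the point is interior, then $Dy=0$ and $g<0$ there, so $\A y\le S(x,0)<0$. If it lies on the boundary, then $\partial_ny\ge-\beta C_1-\beta\pi(y)/\varepsilon>0$. Both are impossible at a minimum.

Suppose next that $y>G_0$ at a maximum point of $y-L_0$. If the point is interior, then $g=y$ there, so $\A(y-L_0)\ge\beta F(x,G_0)>0$. If it lies on the boundary, then $\partial_n(y-L_0)<0$. Both are impossible at a maximum. Consequently
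\[
-C_1\varepsilon\le y\le R.
\]
In particular $\pi(y)=y$, and $v:=(L_0-y)/\beta$ satisfies \eqref{eq:bc} and \eqref{eq:compl}.

\medskip\noindent\textit{Step 3 (The normal derivative).}
Let $C_0:=\max_\X|S(\cdot,0)|$. Since $\A(y-C_0\psi)\ge0$, the function $y-C_0\psi$ attains its maximum at some $\bar x\in\partial\X$. This point maximizes $y$ over $\partial\X$, and $\partial_ny(\bar x)\ge C_0\partial_n\psi(\bar x)$. Hence
\[
\min\{\theta h_0(\bar x),y(\bar x)/\varepsilon\}=\partial_nv(\bar x)\le M_0:=C_1+\beta^{-1}C_0\|D\psi\|_\infty.
\]
So either $\theta\le M_0/\min h_0$, or $y\le\varepsilon M_0$ on all of $\partial\X$. In both cases $\partial_nv\le M:=M_0\max h_0/\min h_0$. Step 2 gives $\partial_nv\ge-C_1\ge-M$.

\medskip\noindent\textit{Step 4 (A H\"older estimate for the gradient).}
Put $N:=\|y\|_{C^{1,1/3}}$. By Step 3,
\[
\partial_nv=\min\big\{(\theta h_0)\wedge M,\ (y/\varepsilon)\wedge M\big\}.
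\]
The first entry is Lipschitz uniformly in $\theta$, because it is constant once $\theta\ge M/\min h_0$. The second has absolute value at most $M$ and Lipschitz constant at most $CN/\varepsilon$. From (E1) and \eqref{eq:interp} we obtain $N\le C(1+(N/\varepsilon)^{1/3})$, and therefore $N\le C\varepsilon^{-1/2}$. It follows that $\|g\|_{C^{1/3}}\le C\varepsilon^{-1/2}$. Since $\A v=-F(x,g^+\wedge G)$ and $F$ is $\frac12$-H\"older,
\begin{equation}\label{eq:N}
\|v\|_{C^{1,1/3}}+\|\A v\|_{C^{1/6}}\le C\varepsilon^{-1/2}.
\end{equation}

\medskip\noindent\textit{Step 5 (An equation for $g$).}
The commutator of $\A$ and $\langle b,D\rangle$ is an operator of order at most two with smooth coefficients and no zeroth order term. Writing it in divergence form, we have, in the sense of distributions,
\[
\A\langle b,Dv\rangle=\operatorname{div}\big(b\,\A v+A_1Dv\big)-(\operatorname{div}b)\,\A v+\langle A_2,Dv\rangle,
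\]
with a smooth matrix field $A_1$ and a smooth vector field $A_2$. By (E2) and \eqref{eq:N}, there is $\xi$ with
\[
\A\xi=-\varepsilon\A\langle b,Dv\rangle,\qquad \xi|_{\partial\X}=0,\qquad \|\xi\|_{C^1}\le C\varepsilon^{1/2}.
\]
In particular $|\xi|\le C\varepsilon^{1/2}\psi$. As $g=y-\varepsilon\langle b,Dv\rangle$, the continuous function $z:=g-\xi$ solves $\A z=\widehat S(x,g)$ in the sense of distributions. The right-hand side is H\"older, so $z\in C^2(\Int\X)$ by interior regularity. On $\partial\X$ we have $0\le z=g\le R$, by \eqref{eq:compl} and Step 2.

\medskip\noindent\textit{Step 6 (Conclusion).}
Choose $c_0>0$ and $\delta_0\in(0,1]$ such that $S\le-c_0$ on $\X\times[0,\delta_0]$. Fix $c>0$ with $2c<c_0$ and $3c\psi\le\delta_0$. Then choose $\varepsilon_0$ so that $|\xi|\le c\psi$ whenever $\varepsilon\le\varepsilon_0$.

A negative minimum of $z-2c\psi$ would be attained in the interior. At that point $g<3c\psi\le\delta_0$, so $\A(z-2c\psi)\le-c_0+2c<0$, a contradiction. Hence $z\ge2c\psi$ and $g\ge c\psi$, which gives \eqref{eq:hopf}.

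A maximum of $z$ larger than $R+1$ would also be interior. At that point $g>R\ge G_0$, so $\A z>0$, again a contradiction. Hence $0\le g\le G$. The truncation in $\widehat S$ is therefore inactive, and \eqref{eq:pde} holds.
\end{proof}

Let $v$ be a regular solution. By \eqref{eq:pde}, $\A v$ extends continuously to $\X$, and we may define on $\X\times\U$
\[
\Lambda(x,u):=\Lu^uv(x)+L(x,u)-\beta v(x)=g(x)-uF(x,g(x))+L(x,u)-L_0(x).
\]
By \eqref{eq:F}, $\Lambda\ge0$. If $g(x)=0$, then $\Lambda(x,0)=0$. If $g(x)>0$, then the infimum in \eqref{eq:F} is attained and $\Lambda(x,\cdot)$ vanishes at the minimizer. By strict convexity, $\Lambda(x,\cdot)$ has exactly one zero, which we call $u^*(x)$. Note that $u^*(x)=0$ if and only if $g(x)=0$.

By strong convexity, the minimizer of $u\mapsto L(x,u)-up$ is a Lipschitz function of $(x,p)$; compare \cite[Lemma 2.10]{CCV}. So $u^*$ is continuous on $\X$, and it is positive and locally Lipschitz in $\Int\X$. If $0<u^*(x)<\bar u$, Taylor's formula at $u^*(x)$ gives $g(x)=\Lambda(x,0)\le Cu^*(x)^2$. Together with \eqref{eq:hopf}, this yields
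\begin{equation}\label{eq:sqrt}
u^*\ge c\sqrt{|\phi|}\quad\text{on }\X
\end{equation}
for a new constant $c>0$.

\begin{theorem}[Verification]\label{tm:verif}
Assume $\Hy1$--$\Hy3$, and let $v$ be a regular solution. Then $v=v_\theta$, and every weak control satisfies
\begin{equation}\label{eq:gap}
J_x^\theta(u)-v(x)=\E\int_0^\infty e^{-\beta t}\big[\Lambda(X_t,u_t)\,dt+(h-\partial_nv)(X_t)\,dl_t\big].
\end{equation}
Consequently, with $\Sigma_\theta:=\{x\in\partial\X:\partial_nv(x)<h(x)\}$, a control is optimal if and only if
\begin{equation}\label{eq:opt}
u_t=u^*(X_t)\quad dt\otimes d\Pb\text{-a.e.},\qquad \int_0^\infty\one_{\Sigma_\theta}(X_t)\,dl_t=0\quad\text{a.s.}
\end{equation}
If $g=0$ on $\partial\X$, then also $v=v_{\mathrm{sc}}$.
\end{theorem}

\begin{proof}
By \eqref{eq:bc}, $\partial_nv$ is Lipschitz. Approximate it in $C^{1/3}(\partial\X)$, and $\A v-v$ uniformly, by smooth functions. Then (E1) provides $v_j\in C^2(\X)$ such that $v_j\to v$ in $C^1(\X)$ and $\A v_j\to\A v$ uniformly. So \eqref{eq:dynkin} holds for $v$, which proves \eqref{eq:gap}. Both integrands in \eqref{eq:gap} are nonnegative, and hence $v\le v_\theta$.

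For $\eta>0$, take a Lipschitz function $r$ with $|r-\sqrt{u^*}|\le\eta$ and put $r_\eta:=(r-2\eta)^+$. Then $r_\eta^2$ takes values in $\U$, and $r_\eta\to\sqrt{u^*}$ uniformly as $\eta\to0$. Moreover, $r_\eta$ vanishes on the relatively open set $O:=\{\sqrt{u^*}<\eta\}$. With the feedback $u_t=r_\eta(X_t)^2$, equation \eqref{eq:sde} has Lipschitz coefficients. Its strong solution $(X^\eta,l^\eta)$ defines a control $u^\eta\in\mathcal U$.

On any time interval during which $X^\eta\in O$, the continuous process $\phi(X^\eta)$ has finite variation, so $d\phi(X^\eta)$ does not charge its zero set. On that set $d\phi(X^\eta)=-\varepsilon\,dt-dl^\eta$. Hence $l^\eta$ does not increase while $X^\eta\in O$. By \eqref{eq:compl}, $\Sigma_\theta\subset\{g=0\}\subset O$, so
\[
J_x^\theta(u^\eta)-v(x)\le\beta^{-1}\max_\X\Lambda(\cdot,r_\eta^2)\longrightarrow0.
\]
This proves $v=v_\theta$, and \eqref{eq:opt} follows from \eqref{eq:gap}. If $g=0$ on $\partial\X$, then $\partial\X\subset O$ and $l^\eta\equiv0$. In that case $v_{\mathrm{sc}}\le v=v_\theta\le v_{\mathrm{sc}}$.
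\end{proof}

\subsection{Time Spent on the Boundary}
\label{sub:time}

The next two lemmas concern a part of the boundary on which no reflection is used. They hold for every $\varepsilon>0$ and do not involve the costs. They use $\Hy1$, but they need $a$ to be positive definite only on $\partial\X$. The first says that a state with as much noise as in \eqref{eq:sqrt} cannot approach this part of the boundary without sticking to it.

\begin{lemma}\label{lm:stick}
Let $B$ be an open ball centered at $x_0\in\partial\X$, and let $c>0$. Suppose that a weak control satisfies:
\begin{itemize}
\item[(a)] $u_t\ge c\sqrt{|\phi(X_t)|}$ for a.e.\ $(t,\omega)$ such that $X_t\in B$;
\item[(b)] $\int_0^\infty\one_B(X_t)\,dl_t=0$ a.s.;
\item[(c)] $\int_0^\infty\one_{B\cap\partial\X}(X_t)\,dt=0$ a.s.
\end{itemize}
Then $x_0$ has a neighborhood that $X$ almost surely never enters.
\end{lemma}

\begin{proof}
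After shrinking $B$, we have $\langle aD\phi,D\phi\rangle\ge a_0>0$ on $B\cap\X$. Let $C_2$ bound $\big|\Lu^u\|\cdot-x_0\|^2\big|+|\Lu^u\phi|$ on $\X\times\U$. Define $K$ by $\frac38Ka_0c=C_2+\beta$, and put $\Psi(t):=t-Kt^{3/2}$. Choose $r\in(0,1]$ so small that $B(x_0,2r)\subset B$ and $K\sqrt{r+|\phi|}\le\frac12$ on $\X\cap B(x_0,2r)$. On this set define, for $0\le\delta\le r$,
\[
q_\delta:=r^2-\|\cdot-x_0\|^2-\Psi(\delta-\phi).
\]
At the arguments that occur here, $\Psi\ge0$ and $0\le\Psi'\le1$. In particular $q_\delta\le1$, and $q_\delta^+$ vanishes outside $B(x_0,r)$. We extend $q_\delta^+$ by zero to $\X$. For $\delta>0$,
\[
\Lu^uq_\delta\ge-C_2+\frac38Ka_0\frac{u}{\sqrt{\delta+|\phi|}},
\]
and $\zeta_\delta:=(q_\delta^+)^3\in C^2(\X)$ satisfies
\begin{equation}\label{eq:barrier}
\Lu^u\zeta_\delta-\beta\zeta_\delta\ge(q_\delta^+)^2\big(3\Lu^uq_\delta-\beta\big)\ge-3C_2-\beta.
\end{equation}
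By (b) and \eqref{eq:dynkin},
\[
\E\int_0^\infty e^{-\beta t}(\Lu^{u_t}\zeta_\delta-\beta\zeta_\delta)(X_t)\,dt=-\zeta_\delta(x)\le0.
\]
By (a), (c) and the choice of $K$, for a.e.\ $(t,\omega)$,
\[
\liminf_{\delta\downarrow0}\,(\Lu^{u_t}\zeta_\delta-\beta\zeta_\delta)(X_t)\ge2\beta\,q_0^+(X_t)^2.
\]
The lower bound in \eqref{eq:barrier} allows us to apply Fatou's lemma, which gives $\E\int_0^\infty e^{-\beta t}q_0^+(X_t)^2dt=0$. Since its paths are continuous, $X$ never enters $\{q_0>0\}$. This set is a neighborhood of $x_0$ in $\X$.
\end{proof}

The second lemma says that (b) implies (c) for admissible controls. As in \cite{Tsi,War}, we compare the state with a copy driven by a slightly perturbed noise. The use of hypercontractivity to separate the last zeros of the two copies comes from \cite{BEKSY}.

\begin{lemma}\label{lm:brown}
Let $u\in\mathcal U$, and let $B$ be an open ball such that $\int_0^\infty\one_B(X_t)\,dl_t=0$ a.s. Then $\int_0^\infty\one_{B\cap\partial\X}(X_t)\,dt=0$ a.s.
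\end{lemma}

\begin{proof}
\textit{Step 1 (Reduction).}
Take a smooth $\chi\ge0$ with $\{\chi>0\}=B$, and let $Z:=-(\chi\phi)(X)\ge0$. The reflection term in It\^o's formula is $\chi(X)\,dl=0$, so
\[
dZ_t=\nu_t\,dt+\varsigma_t\,dW_t
\]
with $\nu$ and $\varsigma$ bounded. The occupation times formula gives $\varsigma=0$ a.e.\ on $\{Z=0\}$, and Tanaka's formula then gives $\nu\ge0$ a.e.\ on this set \cite[Chapter VI, \S1]{RY}.

When $X\in B\cap\partial\X$, we have $Z=0$ and $\|\varsigma\|^2=u\chi^2\langle aD\phi,D\phi\rangle$. At almost all such times, therefore, $u=0$ and $\nu=\varepsilon\chi(X)>0$. It suffices to prove that $\nu=0$ a.e.\ on $\{Z=0\}$.

\medskip\noindent\textit{Step 2 (A correlated copy).}
Let $\widetilde W$ be an independent copy of $W$, and put $W':=\rho W+\sqrt{1-\rho^2}\,\widetilde W$ with $0<\rho<1$. For a functional $Y=Y(W)$, write $Y':=Y(W')$. This applies to $Z$, $\nu$ and $\varsigma$ because $u$ is admissible. Both $Z$ and $Z'$ are It\^o processes in the filtration of $(W,\widetilde W)$. By strong continuity of the Ornstein--Uhlenbeck semigroup, $Y'\to Y$ in $L^2$ as $\rho\uparrow1$, for every $Y\in L^2$.

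Nelson's inequality \cite{Nel} gives $\Pb(W\in A,\,W'\in A)\le\Pb(W\in A)^{2/(1+\rho)}$ for measurable $A$. Let $Y$ be real valued, and split the complement of the atoms of its law into $j$ sets of mass at most $1/j$. We obtain
\[
\Pb(Y=Y'\text{ and this value is not an atom})\le j^{\,1-2/(1+\rho)}.
\]
Letting $j\to\infty$ shows that this probability is zero.

Apply this to $\tau_q:=\sup\{t\le q:Z_t=0\}$ for rational $q>0$, with $\sup\emptyset=0$. Let $\mathcal N$ be the countable set formed by $0$ and the atoms of all the $\tau_q$. Then, almost surely,
\begin{equation}\label{eq:last}
\tau_q=\tau_q'\ \Longrightarrow\ \tau_q\in\mathcal N\qquad\text{for every rational }q>0.
\end{equation}

\medskip\noindent\textit{Step 3 (Common zeros).}
Put $\underline Z:=Z\wedge Z'$, $\gamma_t:=\sup\{r<t:\underline Z_r=0\}$ and $I_t:=\one_{\{Z_t=Z_t'=0\}}$. The process $H_t:=I_t\one_{\{t\notin\mathcal N\}}$ is bounded and predictable, and $H_0=0$. The balayage formula \cite[Theorem VI.4.2]{RY} gives
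\[
H_{\gamma_t}\underline Z_t=\int_0^tH_{\gamma_r}\,d\underline Z_r.
\]
If $\underline Z_t>0$ and $H_{\gamma_t}=1$, then $\tau_q=\tau_q'=\gamma_t\notin\mathcal N$ for every rational $q\in(\gamma_t,t)$. This is excluded by \eqref{eq:last}, so both sides vanish identically. Apart from countably many times $r$, we have $\one_{\{\underline Z_r=0\}}H_{\gamma_r}=I_r$. Hence $\int_0^tI\,d\underline Z=0$. Writing $\Delta:=Z-Z'$ and using $|\Delta|=Z+Z'-2\underline Z$, we get
\begin{equation}\label{eq:corner}
\int_0^tI_r\,d|\Delta_r|=\int_0^tI_r(\nu_r+\nu_r')\,dr.
\end{equation}

\medskip\noindent\textit{Step 4 (Conclusion).}
With $\operatorname{sgn}0=0$, Tanaka's formula reads $|\Delta_t|=\int_0^t\operatorname{sgn}(\Delta)\,d\Delta+\ell_t$, where $\ell$ is nondecreasing. The left side of \eqref{eq:corner} equals $\int_0^tI\,d\ell\le\ell_t$. Therefore
\[
\E\int_0^tI_r(\nu_r+\nu_r')\,dr\le\E|Z_t-Z_t'|+\E\int_0^t|\nu_r-\nu_r'|\,dr.
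\]
Let $\rho\uparrow1$. By Step 2 and bounded convergence, the right side tends to $0$ and the left side tends to $2\,\E\int_0^t\one_{\{Z_r=0\}}\nu_r\,dr$. The last integrand is nonnegative, so it vanishes a.e.
\end{proof}

\subsection{Optimal Controls and the Loss of the Neumann Boundary Condition}
\label{sub:main}

We can now state the main result. Recall that $\Sigma_\theta$ is the part of the boundary where the Neumann condition $\partial_nv_\theta=h$ fails.

\begin{theorem}\label{tm:main}
Assume $\Hy1$--$\Hy4$ and $0<\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ as in Lemma~\ref{lm:exist}. There are numbers $0\le\theta_1\le\theta_2<\infty$ such that the following hold for all $\theta>0$ and all initial states $x\in\X$.
\begin{itemize}
\item[(i)] The function $v_\theta$ belongs to $C^1(\X)$. It satisfies $\partial_nv_\theta=h$ on all of $\partial\X$ if and only if $\theta\le\theta_1$.
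\item[(ii)] The identity $v_\theta\equiv v_{\mathrm{sc}}$ holds on $\X$ if and only if $\theta\ge\theta_2$.
\item[(iii)] If $\theta<\theta_1$, there is an optimal admissible control. It is unique up to null sets and is given by the Lipschitz feedback $u^*$. If $d=d_W=1$, an optimal admissible control also exists for $\theta=\theta_1$.
\item[(iv)] If $\theta>\theta_1$, no admissible control is optimal. Optimal weak controls exist, and each of them satisfies $\E\int_0^\infty e^{-\beta t}\one_{\Sigma_\theta}(X_t)\,dt>0$.
\end{itemize}
Moreover, $\theta_1>0$ if $\max_\X L(\cdot,u_0)<\min_{\partial\X}L_0$ for some $u_0\in\U$. This is always the case when $L$ does not depend on $x$.
\end{theorem}

By Lemma~\ref{lm:exist} and Theorem~\ref{tm:verif}, $v_\theta$ is the unique regular solution for each $\theta>0$. In particular it belongs to $C^1(\X)$. We divide the rest of the proof into three parts.

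\begin{proof}[Proof: The Two Thresholds]
Define
\[
p(\theta):=\min_{\partial\X}\big(L_0-\beta v_\theta-\varepsilon\theta h_0\big),\qquad \theta_1:=\inf\{\theta>0:p(\theta)<0\}.
\]
The function $v_\theta$ is nondecreasing in $\theta$. By Lemma~\ref{lm:dynkin}, it is also Lipschitz in $\theta$, uniformly on $\X$. Hence $p$ is continuous and strictly decreasing. By \eqref{eq:compl}, $\Sigma_\theta\ne\emptyset$ exactly when $p(\theta)<0$, that is, when $\theta>\theta_1$. This proves (i).

Fix $\bar\theta>M/\min h_0$ and put $\bar v:=v_{\bar\theta}$. By Lemma~\ref{lm:exist}, $\partial_n\bar v<\bar\theta h_0$. Thus $\partial_n\bar v=(L_0-\beta\bar v)/\varepsilon$ and $g=0$ on $\partial\X$, and Theorem~\ref{tm:verif} gives $\bar v=v_{\mathrm{sc}}$. Set
\[
\theta_2:=\max_{\partial\X}\frac{(\partial_n\bar v)^+}{h_0}.
\]
If $\theta\ge\theta_2$, then $\bar v$ is a regular solution for the parameter $\theta$, so $v_\theta=\bar v$. If $\theta<\theta_2$, then $v_\theta\ne\bar v$, because $\partial_nv_\theta\le\theta h_0$. This proves (ii). For $\theta>\theta_2$ we have $\Sigma_\theta=\partial\X$, so $\theta_1\le\theta_2$.

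Finally, the constant control $u_0$ gives $\beta v_\theta\le\max_\X L(\cdot,u_0)+C\theta$. Under the stated condition, $p(\theta)>0$ for small $\theta$, and so $\theta_1>0$. If $L$ does not depend on $x$, then $\Hy4$ reads $L'(0)<0$, and any small $u_0>0$ satisfies the condition.
\end{proof}

\begin{proof}[Proof: Existence]
Let $\theta<\theta_1$. Then $p(\theta)>0$, so $g>0$ on all of $\X$ by \eqref{eq:hopf} and \eqref{eq:compl}. The function $\partial_nv_\theta=h$ is smooth and $\A v_\theta$ is H\"older by \eqref{eq:N}. By (E1), $v_\theta\in C^2(\X)$. Hence $u^*$ is positive and Lipschitz on $\X$, and so is $\sqrt{u^*}$. With the feedback $u_t=u^*(X_t)$, equation \eqref{eq:sde} therefore has a unique strong solution. As $\Sigma_\theta=\emptyset$, condition \eqref{eq:opt} shows that it defines the only optimal admissible control.

For the critical case we use the following consequence of \cite[Theorem 1.3]{BBC}.
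\begin{itemize}
\item[(R)] Consider a scalar equation reflected at $0$ on $[0,\infty)$, with bounded measurable drift and bounded dispersion $\sigma\ge0$. If $\sigma$ is locally Lipschitz on $(0,\infty)$ and $\sigma^{-2}$ is locally integrable on $[0,\infty)$, then the equation has a strong solution.
\end{itemize}
Let $d=d_W=1$ and $\theta=\theta_1$. By \eqref{eq:sqrt}, $1/u^*$ is integrable on the interval $\X$. Thus (R) applies to the feedback equation at either endpoint, once the coefficients are modified near the other endpoint and the signs of the state and of $W$ are adjusted. Fix two interior points, one near each endpoint. We use each of the two half-line equations until the state reaches the point near the opposite endpoint, and then switch to the other. The complete round trips have independent, identically distributed, positive durations, so the switching times do not accumulate. This gives a strong solution on $\X$, which is optimal because $\Sigma_{\theta_1}=\emptyset$.
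\end{proof}

\begin{proof}[Proof: Nonexistence]
Let $\theta>\theta_1$, and consider an optimal weak control. The set $\Sigma_\theta$ is nonempty and relatively open. Choose $x_0\in\Sigma_\theta$ and a ball $B$ centered at $x_0$ with $B\cap\partial\X\subset\Sigma_\theta$. By \eqref{eq:opt} and \eqref{eq:sqrt}, conditions (a) and (b) of Lemma~\ref{lm:stick} hold.

We claim that $X$ enters every neighborhood of $x_0$ with positive probability. On the event that $X$ stays on $\partial\X$ during $[0,1]$, the quadratic variation of $\phi(X)$ vanishes, so $u=0$ a.e.\ on $[0,1]$. Then $0=\phi(X_1)-\phi(X_0)=-\varepsilon-l_1$, which is impossible. Hence $\Pb(X_{t_0}\in\Int\X)>0$ for some rational $t_0$.

Since $\Int\X$ is connected, there is a connected open set, with compact closure in $\Int\X$, that meets the given neighborhood and contains $X_{t_0}$ with positive probability. In this set $X$ solves the feedback equation, whose coefficients are Lipschitz and whose covariance $u^*a$ is uniformly positive definite there. The claim follows from the support theorem for nondegenerate diffusions \cite{SV}.

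The conclusion of Lemma~\ref{lm:stick} is therefore false, and so condition (c) fails. In other words, $X$ spends positive time in $B\cap\partial\X\subset\Sigma_\theta$ with positive probability. By Lemma~\ref{lm:brown}, the control is not admissible.

It remains to construct an optimal weak control. Take the processes $(X^\eta,l^\eta)$ from the proof of Theorem~\ref{tm:verif}. Their drift and dispersion coefficients are uniformly bounded, and the Skorokhod map of $\X$ is continuous \cite{LS}. So the laws of $X^\eta$ are tight, and It\^o's formula for $\phi(X^\eta)$ shows that those of $l^\eta$ are tight too. Along a subsequence, $(X^\eta,l^\eta,W)$ converges in law to a triple $(X,l,W)$, in whose filtration $W$ is a Brownian motion. The identities
\[
\int_0^T\phi(X^\eta)\,dl^\eta=0,\qquad\int_0^T(h-\partial_nv_\theta)(X^\eta)\,dl^\eta=0
\]
pass to the limit, with $h-\partial_nv_\theta$ extended continuously to $\X$. Since $r_\eta\to\sqrt{u^*}$ uniformly, the stochastic integrals converge as well \cite[Theorem 2.2]{KP}. The limit thus solves \eqref{eq:sde} with $u_t=u^*(X_t)$ and satisfies \eqref{eq:opt}.
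\end{proof}

\begin{remark}
The infimum defining $v_{\mathrm{sc}}(x)$ is not attained for any $x$, since a minimizer would be optimal for every $\theta>\theta_2$. Letting the controller observe additional independent Brownian motions does not restore existence, because $\Hy1$ allows $s$ to have zero columns. We do not know whether an optimal admissible control exists at $\theta=\theta_1$ outside the case $d=d_W=1$.
\end{remark}

\subsection{Examples}
\label{sub:ex}

Both examples have $d=d_W=1$. The first lies outside Theorem~\ref{tm:main}, since its noise degenerates at an interior point and its drift need not be small. A scaling symmetry takes the place of Lemma~\ref{lm:exist}.

\subsubsection{Control Problem with Multiplicative Noise}

The fully nonlinear example of \cite[Subsection 2.4.2]{CCV} has $\X=[-\alpha,\alpha]$, $\U=[u_a,u_b]$ and
\[
dX_t=(\theta_aX_t-\theta_bu_t)\,dt+\sigma_X\sqrt{u_t}\,X_t\,dW_t-D\phi(X_t)\,dl_t,\qquad L=(\theta_d-u)^2,\qquad h\equiv\theta_e,
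\]
where $\sigma_X>0$.

\begin{theorem}\label{tm:example}
Assume $\theta_a<0$, $\theta_b=0$, $u_a=0$ and $0<\theta_d\le u_b$. There is $\theta^*\in\big(0,\theta_d^2/(\alpha|\theta_a|)\big)$ such that, for every $\theta_e>0$ and every $x\ne0$, an optimal admissible control exists if and only if $\theta_e\le\theta^*$.
\end{theorem}

\begin{proof}
By symmetry we may take $x>0$. Put $\kappa:=-\theta_a$. The state remains positive, and $Y:=\log(\alpha/X)\ge0$ satisfies
\[
dY_t=\Big(\kappa+\frac{\sigma_X^2}2u_t\Big)dt-\sigma_X\sqrt{u_t}\,dW_t+\frac1\alpha\,dl_t.
\]
Consider the autonomous system
\begin{equation}\label{eq:ode}
V'=-P,\qquad P'=-P-\frac4{\sigma_X^2}(\theta_d-U),\qquad U:=\sqrt{\theta_d^2-\beta V-\kappa P}.
\end{equation}
Its linearization at the origin has determinant $-2\beta/(\sigma_X^2\theta_d)<0$, so the origin is a saddle. If $-\lambda$ is the negative eigenvalue, the stable direction is $P=\lambda V$. One branch of the stable manifold therefore approaches the origin inside the triangle $\{V>0,\ P>0,\ \beta V+\kappa P<\theta_d^2\}$.

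In this triangle $V'<0$ and $P'\le-P$. When the branch is followed backward, $V$ increases and $P$ increases at least exponentially. So it reaches the side $U=0$ at a finite value of the variable $y$, which we take to be $y=0$. We obtain $V\in C^2([0,\infty))$, bounded together with its first two derivatives, such that $P$ decreases strictly to $0$. Also $U(0)=0$, $0<U<\theta_d$ on $(0,\infty)$, and $(U^2)'=\beta P-\kappa P'>0$ on $[0,\infty)$. In particular,
\begin{equation}\label{eq:U}
U(y)\ge c\sqrt y\quad\text{for small }y.
\end{equation}

Set $\theta^*:=P(0)/\alpha$, which lies in the stated interval. If $\theta_e\le\theta^*$, define $y_e\ge0$ by $P(y_e)=\alpha\theta_e$. Otherwise put $y_e:=0$. It\^o's formula and \eqref{eq:ode} show that the cost $J_x(u)$ of any control satisfies
\begin{equation}\label{eq:gapex}
J_x(u)-V(y_e+Y_0)=\E\int_0^\infty e^{-\beta t}\Big[\big(u_t-U(y_e+Y_t)\big)^2dt+\Big(\theta_e-\frac{P(y_e)}\alpha\Big)dl_t\Big].
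\end{equation}

If $\theta_e\le\theta^*$, the coefficient of $dl$ is zero. By \eqref{eq:U} and (R), the equation for $Y$ with $u_t=U(y_e+Y_t)$ has a strong solution. The resulting control is optimal.

If $\theta_e>\theta^*$, approximate $\sqrt U$ uniformly from below by nonnegative Lipschitz functions that vanish near $0$. As in Theorem~\ref{tm:verif}, the corresponding feedbacks have $l\equiv0$, and \eqref{eq:gapex} shows that the value is $V(Y_0)$. An optimal admissible control would therefore satisfy $u_t=U(Y_t)$ and $l\equiv0$.

Apply Lemma~\ref{lm:brown} and then Lemma~\ref{lm:stick} at $x_0=\alpha$, with $\varepsilon=\kappa\alpha$ and $b(x)=x/\alpha$ on $\X$. Condition (a) holds by \eqref{eq:U}. It follows that $X$ never enters some neighborhood of $\alpha$. In particular $x\in(0,\alpha)$. But the feedback equation is smooth and nondegenerate in $(0,\alpha)$, so this contradicts the support theorem.
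\end{proof}

\subsubsection{Control Problem without the Smallness Condition}

If the drift is not weak, it may be optimal to switch the noise off before the boundary is reached. Take $\X=[-1,1]$, $\U=[0,1]$, $s=\sqrt2$, $m=0$, $L=(1-u)^2$, $h_0=1$ and $\beta=1/32$. Let $r$ be a smooth even function, compactly supported in $(-1,1)$, with $0\le r\le r(0)=\frac12$. Define $w$ by
\[
w''=2r^2-2,\qquad w(0)=2,\qquad w'(0)=0.
\]
On $\X$ we have $w\ge1$ and $|w'|\le2$, and $w'(x)/x$ is smooth and negative. The even function $r^4-\beta w$ vanishes at $0$. Hence
\[
\widetilde b:=\frac{r^4-\beta w}{w'}
\]
is smooth and odd on $\X$, and $\widetilde b(1)>0$. With $\varepsilon:=\widetilde b(1)$ and $b:=\widetilde b/\varepsilon$, hypotheses $\Hy1$--$\Hy4$ hold.

A direct computation shows that $v:=1/\beta-w$ satisfies
\[
\Lu^uv+L-\beta v=(u-r^2)^2\quad\text{on }\X\times\U,\qquad \partial_nv\le2\quad\text{on }\partial\X.
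\]
The feedback $u_t=r(X_t)^2$ gives an equation with smooth coefficients, and its solution has $l\equiv0$. By Lemma~\ref{lm:dynkin}, for every $\theta>2$ this control is optimal from every initial state, and $v_\theta=v$. Yet the Neumann condition fails at both endpoints. Thus the conclusion of Theorem~\ref{tm:main} is false for this value of $\varepsilon$, although it holds for the same $b$, $\A$, $L$ and $\beta$ once $\varepsilon$ is small enough.

\end{document}
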